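# Testing Linearity and Estimating Learnability with Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear model in $p$ dimensions takes at least $p$ labels. We show that $O(\log p)$ chosen labels suffice to measure how well the best linear model fits, for every known log-concave design, with no assumption of sparsity or on the size of the coefficients. The method compares the label totals of two random batches whose features have the same sum. It gives a tolerant linearity test whose noise amplification does not depend on the dimension. Under a fourth-moment condition, it also estimates the optimal squared loss to relative error. We further construct an unbiased estimator of any single regression coefficient whose variance approaches twice the minimax lower bound once the label budget is much larger than $\log p$. Together these give confidence intervals from logarithmically many labels. Each task requires $p$ labels if the points must be selected from a finite unlabeled sample, however large.

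## 1 Introduction

Before paying for the data to fit a model, one would like to know whether the model is adequate. For features $X\in\mathbb R^p$ and a response $Y$, the best linear model is given by

$$Y=a^*+\langle\beta^*,X\rangle+e,\qquad \mathbb Ee=0,\quad \mathbb E[eX]=0. \tag{1}$$

The residual $e$ contains both noise and nonlinearity. The loss $L^*=\mathbb Ee^2$ measures the adequacy of the model, and $\langle v,\beta^*\rangle$ measures the effect of moving in a direction $v$.

Consider a product with many design variables subject to convex constraints. Unlabeled designs are cheap to generate and any feasible design can be measured, but each measurement is expensive. The linear trend may be far larger than the residual, so errors should be measured relative to $L^*$ rather than $\operatorname{Var}Y$.

Existing methods meet three difficulties. First, fitting the model and inspecting its residuals takes $p$ labels. Second, moment estimators of $L^*$ use about $\sqrt p$ labels, but their error is proportional to $\operatorname{Var}Y$ [1, 2]. Third, self-testing and self-correction use few queries, but the known methods for general high-dimensional designs amplify the noise by a power of $p$ [3, 4].

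This leaves open whether polylogarithmically many labels can give guarantees free of both the dimension and the signal size. We answer this affirmatively for all log-concave designs, which include the uniform distribution on every convex body. The main step is to show that, for $k\gtrsim\log p$, the sum of $k$ independent features reveals almost nothing about the total of a nonlinear function of them.

Section 2 reviews related work. Section 3 states the estimators and their guarantees. Section 4 works through three examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Works

### 2.1 Estimating Learnability and Active Regression

Dicker [1] and Kong and Valiant [2] showed that, with known covariance and moment conditions, $O(\sqrt p)$ random labeled examples estimate $L^*$ within a small constant times $\operatorname{Var}Y$. Kong and Valiant also proved that this order is necessary. Backurs, Blum and Gupta [5] used active label queries to estimate the optimal loss and individual predictions without learning the model, mainly for Lipschitz functions.

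For linear models, Chen and Price [6] attained loss $(1+\epsilon)L^*$ with $O(p/\epsilon)$ labels. Dereziński, Warmuth and Hsu [7] did so without bias using $O(p\log p+p/\epsilon)$ labels. These relative guarantees hold for arbitrary designs, but they recover the whole coefficient vector.

### 2.2 Linearity Testing over the Reals

Blum, Luby and Rubinfeld [8] introduced the testing of linearity through additive identities, and our statistic is of this kind. Khot and Moshkovitz [9] analyzed an approximate test under the Gaussian distribution, where Hermite expansions are available.

Arora et al. [3] gave distribution-free approximate testers. Their additivity tester accepts functions that are close to an additive function at every point of $\mathbb R^p$, and its rejection threshold is larger by a factor polynomial in $p$. Goldwasser et al. [4] studied self-correction on a known convex body by querying along chords, with noise amplification $O(p)$. Like them, we assume a known design and query only inside its support. Our test spends $O(\log p)$ queries and has constant amplification.

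### 2.3 Stein Kernels and Sums of Independent Vectors

Dembo, Kagan and Shepp [10] proved that the maximal correlation between one of $k$ i.i.d. summands and their sum is $k^{-1/2}$. Johnson [11] bounded the next correlation in one dimension, assuming finite Fisher information. We need a version in high dimension, where the uniform distribution on a convex body has infinite Fisher information.

We use the Stein kernels that Courtade, Fathi and Pananjady [12] constructed from a Poincaré inequality. Their Fisher information bound for a smoothed sum deteriorates polynomially as the smoothing vanishes. We iterate the Stein identity, always on a summand not yet used, which allows the smoothing to be exponentially small in $k$.

Our coefficient estimator uses three further ideas: two-point decompositions of a centered distribution [13], sequential correction of Monte Carlo residuals [14], and debiasing by a random term of a telescoping series [15].

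## 3 Theory

### 3.1 Preliminaries

**Assumption 1.** The features have a known log-concave distribution $\mu$ with mean $m$ and nonsingular covariance $\Sigma$. A query at $x$ returns an independent draw of $Y$ given $X=x$.

Deterministic labels $Y=f(X)$ are included. Whenever $L^*$ or $\beta^*$ appears, we assume $\mathbb EY^2<\infty$. The next assumption is used only where stated.

**Assumption 2.** For a known $\kappa$, the residual satisfies $\mathbb Ee^4\le\kappa(L^*)^2$.

Let $\mathcal A$ be the set of affine functions, and let $\|v\|_*^2=v^T\Sigma^{-1}v$. Let $\psi\ge1$ be the Poincaré constant of $\bar X=\Sigma^{-1/2}(X-m)$, so that

$$\operatorname{Var}\varphi(\bar X)\le\psi\,\mathbb E|\nabla\varphi(\bar X)|^2$$

for all Lipschitz $\varphi$.

Throughout, $C$ and $1/c$ denote constants bounded by a fixed polynomial in $\psi$. By the recent proofs of the Kannan–Lovász–Simonovits conjecture [16, Theorem 1.1; 17], $\psi$ is bounded by a universal constant, so **$c$ and $C$ are universal**. If one uses only Klartag's earlier bound $\psi=O(\log 2p)$ [18], all results hold with additional polylogarithmic factors. We write $k_0=\lceil C\log 2p\rceil$ for a sufficiently large $C$.

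### 3.2 Conventional Estimation

Pool-based active learning draws a finite i.i.d. sample, in which each point carries one hidden label, and reveals some labels adaptively. This includes ordinary random sampling. It cannot give the guarantees we seek.

**Theorem 1.** *Let $p\ge2$. Consider an algorithm that reveals at most $p-1$ labels from a pool of any fixed finite size.*

*(i) It cannot distinguish $Y=\langle\beta,X\rangle$ from $Y=\langle\beta,X\rangle+N(0,1)$ with success probability $2/3$ for all $\beta$.*

*(ii) For every $v\ne0$, its worst-case mean squared error for $\langle v,\beta^*\rangle$ is infinite, even when $L^*=0$.*

The reason is that $p-1$ pool points satisfy no linear relation. We will query points that satisfy an exact relation, although each of them has distribution $\mu$.

### 3.3 The Equal-Sum Statistic

For a batch size $k$, the statistic is computed as follows.

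1. Draw $X_1,\dots,X_k$ independently from $\mu$, and let $S=\sum_iX_i$.
2. Given $S$, draw a conditionally independent copy $(X_1',\dots,X_k')$ of the batch.
3. Query all $2k$ points and return

$$Q=\frac1{\sqrt{2k}}\Big(\sum_{i=1}^kY_i-\sum_{i=1}^kY_i'\Big). \tag{2}$$

Step 2 is a log-concave sampling problem in dimension $(k-1)p$. Both batches have sum $S$, so subtracting an affine function from the labels leaves $Q$ unchanged. We must show that nothing else cancels.

**Theorem 2.** *Under Assumption 1, for every $k\ge k_0$ and every bounded measurable $G$,*

$$\inf_{h\in\mathcal A}\big\|\mathbb E[G(S)\mid X_1]-h(X_1)\big\|_2\le\frac{9\sqrt\psi}{k}\Big(\|G(S)\|_2+\frac{\|G\|_\infty}{k}\Big).$$

For a general distribution, the best factor is of order $k^{-1/2}$. The improvement to $k^{-1}$ yields a characterization of approximate linearity with no moment condition. Define

$$\ell_k(\delta)=\inf_{h\in\mathcal A}\mathbb E\min\Big\{\frac{(Y-h(X))^2}{\delta^2},k\Big\},\qquad q_k(\delta)=\mathbb E\min\Big\{\frac{Q^2}{\delta^2},1\Big\}.$$

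**Theorem 3.** *Under Assumption 1, for arbitrary real labels, every $k\ge k_0$ and every $\delta>0$,*

$$c\min\{1,\ell_k(\delta)\}-\frac Ck\le q_k(\delta)\le2\ell_k(\delta).$$

With a fourth moment, the statistic recovers the loss with the correct constant.

**Theorem 4.** *Under Assumptions 1 and 2, for $k\ge\max\{k_0,\kappa\}$,*

$$\Big(1-\frac{400\psi}{k}\Big)L^*\le\mathbb EQ^2\le L^*,\qquad \mathbb EQ^4\le16(L^*)^2.$$

*Consequently, for $\epsilon,\alpha\in(0,1/2]$, there is a nonadaptive estimator $\widehat L$ using*

$$C\,\frac{\log 2p+\kappa+1/\epsilon}{\epsilon^2}\,\log\frac1\alpha$$

*labels such that $|\widehat L-L^*|\le\epsilon L^*$ with probability at least $1-\alpha$.*

### 3.4 Estimation of a Single Coefficient

To estimate $\langle v,\beta^*\rangle$, we sample pairs of points whose weighted differences average to approximately $v$. The corresponding label differences estimate the effect of that average. The part of $v$ left over is known without any labels, so we repeat the procedure on it. It shrinks geometrically, and after $O(\log p)$ rounds a single chord can handle it. Appendix A.5 gives the construction.

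**Theorem 5.** *Under Assumption 1, for every $v$ and integer $n\ge1$, there is a nonadaptive estimator $\widehat\theta$, linear in at most $2n+2\lceil n^{2/3}\rceil+C\log 2p$ labels, such that*

$$\mathbb E\widehat\theta=\langle v,\beta^*\rangle,\qquad \operatorname{Var}\widehat\theta\le(1+Cn^{-1/6})\,\frac{\|v\|_*^2L^*}{n}.$$

*Conversely, for every $\mu$, $v$ and value of $L^*$, every algorithm making $N$ adaptive queries has worst-case mean squared error at least $\|v\|_*^2L^*/N$.*

The estimator is therefore within a factor $2+o(1)$ of minimax whenever $N/\log 2p\to\infty$, even if $N\ll p$.

### 3.5 Confidence Interval and Hypothesis Test

**Theorem 6.** *Let Assumption 1 hold, and let $\delta>0$ and $\epsilon,\alpha\in(0,1/2]$.*

*(i) There is a nonadaptive test using $C(\log 2p+1/\epsilon)\log(1/\alpha)$ labels which, with probability at least $1-\alpha$,*

- *accepts if $\mathbb P(|Y-h(X)|>\delta)\le c\min\{\epsilon,1/\log 2p\}$ for some $h\in\mathcal A$;*
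- *rejects if $\mathbb P(|Y-h(X)|>C\delta/\sqrt\epsilon)\ge\epsilon$ for every $h\in\mathcal A$.*

*(ii) Under Assumption 2, for every $v$ and $n\ge1$, $C(n+\log 2p+\kappa)\log(1/\alpha)$ labels give an interval that, with probability at least $1-\alpha$, contains $\langle v,\beta^*\rangle$ and has length at most $C\|v\|_*\sqrt{L^*/n}$. The value of $L^*$ need not be known.*

## 4 Examples

### 4.1 Gaussian Design

Let $\mu=N(0,I)$ and $Y=f(X)$, with Hermite components $f_j$. Since $\|\mathbb E[f_j(X_1)\mid S]\|_2^2=k^{-j}\|f_j\|_2^2$, we have

$$\mathbb EQ^2=\sum_{j\ge2}(1-k^{1-j})\|f_j\|_2^2.$$

For quadratic $f$ this equals $(1-1/k)L^*$. Hence the order $1/k$ of the bias in Theorem 4 is sharp.

### 4.2 A Curved Constraint

Let $p\ge3$ and $X=(Z,T)$, where $Z\sim N(0,I_{p-1})$, $T=|Z|^2/2+E$, and $E$ is an independent standard exponential. The density is proportional to $e^{-t}$ on $\{t\ge|z|^2/2\}$, so it is log-concave.

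The responses $Y=T$ and $Y=E$ both have $L^*\le1$. Their coefficients on $T$ are $1$ and $2/(p+1)$, yet their label differences agree whenever $Z$ is held fixed. An estimator based on such differences has mean squared error at least $1/16$ on one of them, whatever its budget. Theorem 5 gives $O(1/(pn))$. Thus varying one feature at a time does not suffice.

### 4.3 A Design without Convexity

Let $\mu$ be uniform on $\{0,1,\sqrt2\}$. The sum $S$ determines how often each value occurs, so $Q=0$ for every deterministic response. Theorems 3 and 4 therefore need an assumption on the design.

## 5 Conclusions

For every known log-concave design, $O(\log p)$ chosen labels suffice to:

- test approximate linearity with dimension-free noise amplification;
- estimate the optimal squared loss to constant relative error, under bounded kurtosis;
- estimate any one coefficient without bias, with variance of the minimax order.

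Several questions remain open:

- We have not shown that the $\log p$ term is necessary, or that the dependence on $\epsilon$ in Theorem 4 is optimal.
- The estimator of Theorem 5 uses optimal transport plans, and we do not bound its running time.
- Our argument does not extend to polynomial models of higher degree.

## References

[1] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[2] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[3] V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman and Y. Yoshida. Low degree testing over the reals. *SODA*, 2023.

[4] S. Goldwasser, J. Shafer, N. Vafa and V. Vaikuntanathan. Oblivious defense in ML models: backdoor removal without detection. *STOC*, 2025.

[5] A. Backurs, A. Blum and N. Gupta. Active local learning. *COLT*, 2020.

[6] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

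[7] M. Dereziński, M. Warmuth and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.

[8] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

[9] S. Khot and D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. *SIAM J. Comput.*, 2013.

[10] A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.

[11] O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inf. Theory*, 2020.

[12] T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[13] I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.*, 2009.

[14] J. Halton. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, 1962.

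[15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[16] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[17] K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

[18] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[20] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

## A Proof of Theorems

All statements are affine invariant, so we take $m=0$ and $\Sigma=I$. Let $u$ be the density of $\mu$. We use three standard facts about isotropic log-concave densities [19, Section 5]:

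- $u(z)\ge e^{-Cp}\sup u$ for $|z|\le1/9$;
- the marginal density in every unit direction is at most $1$;
- $\mathbb Eh^4\le C(\mathbb Eh^2)^2$ for affine $h$.

The first fact implies the crude translation bound

$$\operatorname{TV}(X,X+b)\le Cp|b|. \tag{3}$$

Indeed, for $|z|\le1/9$ and $t\in(0,1)$, log-concavity gives $u((1-t)x+tz)\ge e^{-Cpt}u(x)$. Thus $u$ is at least $(1-t)^pe^{-Cpt}$ times the density of $(1-t)X+tz$, and the two laws are within $(C+1)pt$ in total variation. Using this for $z$ and for $0$ gives $\operatorname{TV}(X,X+tz)\le2(C+1)pt$, which proves (3).

### A.1 Proof of Theorem 1

*Proof.* Take $\beta\sim N(0,\rho^2I)$, and fix the pool and the algorithm's randomness. We may assume that exactly $p-1$ labels are revealed. Almost surely, every ordered set $J$ of $p-1$ pool points has an invertible Gram matrix $K_J$, and its span does not contain $v$.

(i) The revealed labels determine which $J$ was selected. Hence the total variation distance between the transcripts under the two hypotheses is at most

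$$\sum_J\operatorname{TV}\big(N(0,\rho^2K_J),\,N(0,\rho^2K_J+I)\big).$$

This finite sum tends to zero as $\rho\to\infty$. Bounded convergence removes the conditioning.

(ii) With noiseless labels, the posterior variance of $\langle v,\beta\rangle$ is at least $\rho^2\min_J\operatorname{dist}(v,\operatorname{span}J)^2$. Its expectation tends to infinity. ∎

### A.2 Proof of Theorem 2

*Proof.* **Stein kernel.** We recall the construction of [12]. For Lipschitz $C^1$ functions $\varphi$, the Poincaré inequality gives

$$|\mathbb E[\langle a,X\rangle\varphi(X)]|\le\sqrt\psi\,|a|\,\|\nabla\varphi(X)\|_2.$$

The Riesz theorem, applied in the closure of such gradients in $L^2(\mu;\mathbb R^p)$, gives a matrix field $\tau$ with

$$\mathbb E[\langle a,X\rangle\varphi(X)]=\mathbb E\langle\tau(X)a,\nabla\varphi(X)\rangle,\qquad\mathbb E|\tau(X)a|^2\le\psi|a|^2. \tag{4}$$

Taking linear $\varphi$ shows that $\mathbb E\tau=I$. Hence $\mathbb E|(I-\tau)a|^2\le\psi|a|^2$.

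**Iteration over unused summands.** Let $D=\lfloor k/(8\psi)\rfloor$ and $S_-=X_2+\dots+X_k$. Set $R_\varnothing=I$. For $T\subseteq\{2,\dots,k\}$ with $1\le|T|\le D$, define

$$R_T=\frac1{k-|T|}\sum_{i\in T}(I-\tau(X_i))R_{T\setminus i},\qquad \xi_T=\frac1{k-|T|}\sum_{i\in T}R_{T\setminus i}^{\top}X_i.$$

By induction, both depend only on $(X_i)_{i\in T}$ and have mean zero in each of these variables separately. Terms indexed by different sets are therefore orthogonal. Put $R^{(l)}=\sum_{|T|=l}R_T$ and $\xi^{(l)}=\sum_{|T|=l}\xi_T$.

Let $\varphi$ be smooth and bounded with bounded gradient, evaluated at $S_-$. For $i\in\{2,\dots,k\}\setminus T$, apply (4) to $X_i$ conditionally on the other variables:

$$\mathbb E\langle R_Ta,\nabla\varphi\rangle=\mathbb E[\langle R_Ta,X_i\rangle\varphi]+\mathbb E\langle(I-\tau(X_i))R_Ta,\nabla\varphi\rangle.$$

Average over the $k-1-|T|$ choices of $i$, sum over sets of the same size, and iterate. This gives

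$$\mathbb E\nabla\varphi(S_-)=\sum_{l=1}^D\mathbb E[\xi^{(l)}\varphi(S_-)]+\mathbb E[R^{(D)\top}\nabla\varphi(S_-)]. \tag{5}$$

For a unit vector $a$, let $b_l=\mathbb E|R^{(l)}a|^2=\sum_{|T|=l}\mathbb E|R_Ta|^2$. Each set of size $l-1$ has $k-l$ extensions. Cauchy–Schwarz and independence give

$$b_l\le\frac{l\psi}{k-l}\,b_{l-1},\qquad \mathbb E\langle\xi^{(l)},a\rangle^2\le\frac l{k-l}\,b_{l-1}.$$

Since $l\psi\le k/8$ and $k-l\ge k/2$, we obtain

$$b_l\le4^{-l},\qquad \mathbb E\langle\xi^{(l)},a\rangle^2\le\frac{8l}k\,4^{-l}. \tag{6}$$

**A smoothed test function.** Let $\sigma=k2^{-D}$, and let $Z$ be an independent standard Gaussian vector. Define

$$g(s)=\mathbb EG(s+\sigma Z),\qquad H(x)=\mathbb Eg(x+S_-),\qquad B=\|G(S+\sigma Z)\|_2.$$

Then $\|g(S)\|_2\le B$. Since $\nabla g(s)=\sigma^{-1}\mathbb E[ZG(s+\sigma Z)]$, we also have $\|\nabla g(S)\|_2\le B/\sigma$.

Write the Hoeffding decomposition $g(S)=\sum_{U\subseteq[k]}g_U$. Let $\Gamma_l$ be the sum of the terms with $1\in U$ and $|U|=l+1$. By symmetry, $\|\Gamma_l\|_2^2\le(l+1)B^2/k$. Moreover, $\mathbb E[\xi_Tg_U\mid X_1]=0$ unless $U\setminus\{1\}=T$. Therefore

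$$\mathbb E[\xi^{(l)}g(S)\mid X_1]=\text{a constant vector}+\mathbb E[\xi^{(l)}\Gamma_l\mid X_1].$$

The vector $\xi^{(l)}$ is independent of $X_1$. Testing the last term against unit vectors and using (6), its squared length is at most $(8l/k)4^{-l}\,\mathbb E[\Gamma_l^2\mid X_1]$.

Apply (5) with $\varphi=g(x+\cdot)$, and bound its last term in the same way. For some constant vector $w$,

$$\|\nabla H(X_1)-w\|_2\le\frac Bk\sum_{l\ge1}2^{-l}\sqrt{8l(l+1)}+\frac{2^{-D}B}\sigma\le\frac{9B}k.$$

By the Poincaré inequality, $H$ is within $9\sqrt\psi B/k$ of an affine function in $L^2(\mu)$.

**Removing the smoothing.** Apply (3) to $X_2$, conditionally on $Z$. For $k\ge k_0$,

$$\operatorname{TV}(S_-,S_-+\sigma Z)\le Cp^{3/2}k2^{-D}\le\frac1{4k^2}.$$

Hence

$$B\le\|G(S)\|_2+\frac{\|G\|_\infty}{2k},\qquad \sup_x|H(x)-\mathbb EG(x+S_-)|\le\frac{\|G\|_\infty}{2k^2}.$$

Combining these bounds proves the theorem. ∎

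### A.3 Proof of Theorem 3

*Proof.* The two labeled batches are conditionally i.i.d. given $S$. So if $F$ and $F'$ are the same square-integrable function of the respective batches, then

$$\mathbb E(F-F')^2=2\,\mathbb E\big(F-\mathbb E[F\mid S]\big)^2\le2\operatorname{Var}F. \tag{7}$$

**Upper bound.** Fix $h\in\mathcal A$ and let $r=Y-h(X)$. Unless one of the $2k$ residuals exceeds $\delta\sqrt k$ in absolute value, $Q$ can be computed from the truncated residuals. By (7),

$$q_k(\delta)\le2k\,\mathbb P(|r|>\delta\sqrt k)+\delta^{-2}\,\mathbb E\big[r^2\mathbf 1_{|r|\le\delta\sqrt k}\big]\le2\,\mathbb E\min\{r^2/\delta^2,k\}.$$

**Lower bound.** We first suppose that $a:=\ell_k(\delta)\in(0,a_0]$, for a small constant $a_0\le1/16$. Choose a nearly optimal $h$, so that $r=(Y-h(X))/(\delta\sqrt k)$ satisfies

$$\mathbb E\min\{r^2,1\}\le\frac{2a}k,\qquad \mathbb E\min\{(r-\lambda(X))^2,1\}\ge\frac ak\quad\text{for all }\lambda\in\mathcal A. \tag{8}$$

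Let $W=\sum_{i=2}^k\big(r_i-\mathbb E[r\mathbf 1_{|r|\le1}]\big)$. A union bound and Chebyshev's inequality give

$$\mathbb P(|W|>1/2)\le k\,\mathbb P(|r|>1)+4k\,\mathbb E[r^2\mathbf 1_{|r|\le1}]\le8a.$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Define

$$F=\operatorname{clip}(r_1+W),\qquad \Phi(t)=\mathbb E\operatorname{clip}(t+W),\qquad \rho=\Phi(r)-\Phi(0).$$

The function $\Phi$ is nondecreasing and 1-Lipschitz, and its slope on $[-1/2,1/2]$ is at least $1-8a$. Consequently $|\rho|\le\min\{|r|,2\}$, so $\mathbb E\rho^2\le8a/k$. Also

$$|\rho-r|\le8a|r|\ \text{ if }|r|\le\tfrac12,\qquad |\rho|\ge\tfrac14\ \text{ if }|r|>\tfrac12. \tag{9}$$

Let $G=\mathbb E[F\mid S]$. Since $|F-F'|\le\min\{2,\sqrt2|Q|/\delta\}$, equation (7) gives $\mathbb E(F-G)^2\le2q_k(\delta)$.

The variable $F-G$ is centered and symmetric in the $k$ labeled points. Its conditional expectations given the individual points are orthogonal projections of equal norm. Thus

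$$\big\|\Phi(r_1)-\mathbb E[G\mid X_1]\big\|_2^2\le2q_k(\delta)/k.$$

Let $\lambda$ be the $L^2$ projection of $\rho$ onto $\mathcal A$. Theorem 2, with $|G|\le1$, yields

$$d^2:=\mathbb E(\rho-\lambda)^2\le\frac{4q_k(\delta)}k+\frac C{k^2}. \tag{10}$$

We now compare $r$ with $\lambda$. Since $\mathbb E\lambda^2\le8a/k$, we have $\mathbb E\lambda^4\le Ca^2/k^2$. By (9),

$$\mathbb P(|r|>\tfrac12)\le\mathbb P(|\rho-\lambda|\ge\tfrac18)+\mathbb P(|\lambda|\ge\tfrac18)\le64d^2+Ca^2/k^2.$$

On $\{|r|\le1/2\}$, we have $(r-\lambda)^2\le2(\rho-\lambda)^2+128a^2r^2$. Substituting into (8),

$$\frac ak\le66d^2+\frac{Ca^2}{k^2}+\frac{256a^3}k.$$

For small enough $a_0$, the last two terms total at most $a/(2k)$. Then (10) gives $a\le528\,q_k(\delta)+C/k$, as required.

Finally, suppose that $\ell_k(\delta)>a_0$. For $t\ge1$, we have $t^{-2}\ell_k(\delta)\le\ell_k(t\delta)\le\ell_k(\delta)$, so $\ell_k$ is continuous. It tends to zero at infinity by dominated convergence. Choose $\delta'>\delta$ with $\ell_k(\delta')=a_0$, and use $q_k(\delta)\ge q_k(\delta')$. The case $\ell_k(\delta)=0$ is trivial. ∎

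### A.4 Proof of Theorem 4

*Proof.* Assume $L^*>0$, since otherwise $Q=0$. Let $F=\sum_ie_i$ and $G=\mathbb E[F\mid S]$. By (7),

$$\mathbb EQ^2=L^*-\|G\|_2^2/k.$$

Since $k\ge\kappa$, we have $\mathbb EF^4\le(k\kappa+3k^2)(L^*)^2\le4k^2(L^*)^2$. Hence $\mathbb EQ^4\le16\,\mathbb EF^4/(4k^2)\le16(L^*)^2$.

Let $\bar G$ be $G$ clipped at $\pm k\sqrt{L^*}$. Then

$$\|G-\bar G\|_2^2\le\frac{\mathbb EG^4}{k^2L^*}\le4L^*.$$

The residual $e$ is orthogonal to $\mathcal A$, so Theorem 2 gives

$$\|\bar G\|_2^2\le\mathbb E[\bar GG]=\mathbb E[\bar GF]=k\,\mathbb E\big[e_1\,\mathbb E[\bar G\mid X_1]\big]\le9\sqrt{\psi L^*}\big(\|\bar G\|_2+\sqrt{L^*}\big).$$

Thus $\|\bar G\|_2\le18\sqrt{\psi L^*}$ and $\|G\|_2\le20\sqrt{\psi L^*}$. This proves the moment bounds.

Take $k=\lceil\max\{k_0,\kappa,800\psi/\epsilon\}\rceil$. By Chebyshev's inequality, the mean of $\lceil256/\epsilon^2\rceil$ independent copies of $Q^2$ is within $\epsilon L^*$ of $L^*$ with probability at least $3/4$. Let $\widehat L$ be the median of $O(\log(1/\alpha))$ such means. ∎

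### A.5 Proof of Theorem 5

*Proof.* By scaling, assume $|v|=1$.

**Transport pairs.** Fix a unit vector $\theta$ and $\eta\in(0,1]$. Write $t=\langle\theta,x\rangle$ and $b=\mathbb Et_+=\mathbb Et_-$. The marginal density bound gives $1/8\le b\le1/2$.

Peyre's inequality $W_2(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ [20, Theorem 1] and the Poincaré inequality imply

$$W_2(\mu,\nu)\le2\sqrt\psi\,\|d\nu/d\mu\|_{L^2(\mu)}.$$

Apply this to $\nu_\pm=t_\pm\mu/b$ and use the triangle inequality. Let $\pi$ be $b$ times an optimal coupling of $\nu_+$ and $\nu_-$, selected measurably in $\theta$. Its marginals are $t_+\mu$ and $t_-\mu$, and

$$\int|x-x'|^2\,d\pi\le8\psi/b\le64\psi.$$

Set $w=(\eta+t-t')/(1+\eta b)$. Since $\int(t-t')\,d\pi=\mathbb Et^2=1$, the measure $w\pi$ is a probability measure. Draw $(X,X')$ from it, query both points, and let

$$U=(X-X')/w,\qquad V=(Y-Y')/w.$$

Then $\mathbb EU=\int tx\,d\mu=\theta$ and $\mathbb E|U|^2\le128\psi/\eta$.

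The error $V-\langle U,\beta^*\rangle=(e-e')/w$ has mean zero by (1). Since $t>0>t'$ almost everywhere under $\pi$, Cauchy–Schwarz gives

$$\frac{(e-e')^2}{t-t'}\le\frac{e^2}t+\frac{e'^2}{|t'|}.$$

Integrating over the labels and against $\pi$ yields

$$\mathbb E\big(V-\langle U,\beta^*\rangle\big)^2\le(1+\eta)L^*.$$

**Residual correction.** Set $r_0=v$. In round $j$, draw $n_j$ independent pairs with direction $r_j/|r_j|$ and parameter $\eta_j$. With sample means $\bar U$ and $\bar V$, define

$$r_{j+1}=r_j-|r_j|\bar U,\qquad \Delta_j=|r_j|\bar V.$$

If $r_j=0$, set both to zero. Then $\Delta_j=\langle r_j-r_{j+1},\beta^*\rangle+M_j$, where $\mathbb EM_j=0$ and

$$\mathbb EM_j^2\le\frac{(1+\eta_j)L^*}{n_j}\,\mathbb E|r_j|^2,\qquad \mathbb E|r_{j+1}|^2\le\frac{128\psi}{\eta_jn_j}\,\mathbb E|r_j|^2.$$

Choose $(n_0,\eta_0)=(n,n^{-1/3})$, $(n_1,\eta_1)=(\lceil n^{2/3}\rceil,1)$, and $(n_j,\eta_j)=(\lceil2048\psi\rceil,1)$ for $j\ge2$. This gives $\mathbb EM_0^2\le(1+n^{-1/3})L^*/n$ and

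$$\mathbb E|r_j|^2\le Cn^{-4/3}16^{-j}\quad(j\ge2),\qquad \mathbb EM_j^2\le Cn^{-4/3}16^{-j}L^*\quad(j\ge1). \tag{11}$$

Generating the sequence $(r_j)$ requires no labels.

**Chords.** By (3), there is $s=c/p$ such that $\int\min\{u(x),u(x+s\theta)\}\,dx\ge1/2$ for every unit $\theta$. For $\theta=r_j/|r_j|$, draw $x$ with density proportional to this minimum. Let $K_j$ be $|r_j|/s$ times the label at $x+s\theta$ minus the label at $x$, with $K_j=0$ if $r_j=0$. Both points have density at most $2u$. Therefore

$$K_j=\langle r_j,\beta^*\rangle+E_j,\qquad \mathbb EE_j^2\le Cp^2L^*\,\mathbb E|r_j|^2. \tag{12}$$

**The estimator.** Let $T=\lceil\log_22p\rceil+1$. Independently draw $J\ge T$ with $\mathbb P(J=j)=2^{-(j-T+1)}$, and return

$$\widehat\theta=\sum_{j<T}\Delta_j+K_T+2^{J-T+1}\big(\Delta_J+K_{J+1}-K_J\big).$$

Only the terms displayed require labels, which gives the stated budget. The linear parts telescope, leaving

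$$\widehat\theta-\langle v,\beta^*\rangle=\sum_{j<T}M_j+E_T+2^{J-T+1}\big(M_J+E_{J+1}-E_J\big).$$

By (11) and (12), the last term has second moment at most

$$Cp^2n^{-4/3}L^*\sum_{j\ge T}2^{j-T}16^{-j}\le Cn^{-4/3}L^*.$$

The same bound holds for $\sum_{1\le j<T}M_j+E_T$. The triangle inequality in $L^2$ now bounds the mean squared error by $(1+Cn^{-1/6})L^*/n$. The bias equals

$$\mathbb EE_T+\sum_{j\ge T}(\mathbb EE_{j+1}-\mathbb EE_j)=\lim_{j\to\infty}\mathbb EE_j=0.$$

**Lower bound.** Let $Y=\langle v,X\rangle(\vartheta+\sigma Z)$, where $Z$ is an independent standard normal. Then $\beta^*=\vartheta v$ and $L^*=\sigma^2$. Wherever a query is placed, its answer can be simulated from one fresh $N(\vartheta,\sigma^2)$ observation. The minimax risk for a normal mean from $N$ observations is $\sigma^2/N$. ∎

### A.6 Proof of Theorem 6

*Proof.* (i) Let $c_1$ be the constant $c$ in Theorem 3. Enlarge $k_0$ so that the term $C/k$ there is at most $c_1/2$. Set

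$$k=\max\{k_0,\lceil1/\epsilon\rceil\},\qquad \gamma=c_1/16,\qquad \delta_1=\delta/\sqrt\gamma.$$

If some $h$ satisfies $\mathbb P(|Y-h(X)|>\delta)\le\gamma/k$, then $\ell_k(\delta_1)\le2\gamma$, so $q_k(\delta_1)\le c_1/4$.

If every $h$ satisfies $\mathbb P(|Y-h(X)|>\delta_1/\sqrt\epsilon)\ge\epsilon$, then $\ell_k(\delta_1)\ge1$, so $q_k(\delta_1)\ge c_1/2$.

By Hoeffding's inequality, $C\log(1/\alpha)$ independent copies of $\min\{Q^2/\delta_1^2,1\}$ distinguish these cases with probability at least $1-\alpha$.

(ii) Let $\widetilde\theta$ be the median of $O(\log(1/\alpha))$ independent copies of the estimator in Theorem 5. With probability at least $1-\alpha/2$,

$$|\widetilde\theta-\langle v,\beta^*\rangle|\le C\|v\|_*\sqrt{L^*/n}.$$

Theorem 4 gives $\widehat L\in[L^*/2,3L^*/2]$ with the same probability. On both events, the interval $\widetilde\theta\pm C\|v\|_*\sqrt{2\widehat L/n}$ contains the target and has the stated length. ∎
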